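# Near-Optimal Regret Bounds for Contextual Bandits with Function Approximation under Kurdyka-Lojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bandit optimization of bounded non-convex losses on $\mathbb R^d$ that satisfy one-sided smoothness and a Kurdyka-Lojasiewicz inequality with exponent $\alpha\in(\frac12,1)$. The loss may depend on an adversarial context. If it belongs to a known class of $N$ models, we achieve regret $O\big((d^2\log N)^{1/\theta}T^{1-1/\theta}\big)$ in every dimension, where $\theta$ is explicit and equals $4\alpha$ for all $d\ge5$. For large $N$ and $T$, a lower bound matches this rate up to a logarithm. The same exponent is attainable on every tame family of uniformly Lipschitz losses, without knowing the family. For a single objective in a sufficiently large fixed dimension, we show that the optimal sample complexity is $\widetilde\Theta(\epsilon^{-4\alpha}\log N)$ over a range of $N$ that yields every exponent strictly between $4\alpha$ and $6\alpha-1$.

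## 1 Introduction

In many sequential experiments, a learner chooses a continuous action and observes one noisy value of a non-convex loss. The Kurdyka-Lojasiewicz (KL) inequality (Kurdyka, 1998) makes such problems tractable by forcing suboptimal points to have large gradients.

Yu et al. (2023) found the optimal sample complexity for one smooth KL objective in dimension $d\le5$. For $d>5$, they left a gap between a lower bound of $\epsilon^{-4\alpha}$ and an upper bound of $\epsilon^{-(6\alpha-1)}$. Their algorithms query the same objective many times. This is impossible when each trial comes with a new context, such as a new patient, and data can be shared across trials only through a model. This raises the following question: *What is the optimal rate for KL bandits when the loss comes from a model class and may change with the context?*

We answer it in every dimension. The rate is governed by
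$$\theta=2+(2\alpha-1)\beta,\qquad \beta=\min\Big\{\frac{d(d+3)}{2(d+5)},\,2\Big\}.$$
For bounded losses that satisfy the two conditions of Yu et al., our contributions are the following.

- We reduce contextual KL bandits to online regression, with polynomial overhead and no global optimization oracle. For a class of $N$ models, the regret is $O\big((d^2\log N)^{1/\theta}T^{1-1/\theta}\big)$.
- For large $N$ and $T$, we prove a lower bound that matches jointly in $T$, $N$, $d$ and the regularity constants, up to a logarithm.
- Kurdyka's inequality was proved for *tame* functions, meaning those definable in an o-minimal structure. On every tame, uniformly Lipschitz family, one algorithm attains the exponent $\theta$ without being given any model. For these families the optimal exponent stops growing at $d=5$.
- For a single objective in a sufficiently large fixed dimension, we show that the factor $\log N$ is still necessary, for $\log N$ up to almost $\epsilon^{-(2\alpha-1)}$. Hence $4\alpha$ and $6\alpha-1$ are the two ends of one trade-off.

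Our upper bounds need either a regression oracle or tameness. We do not determine the exact exponent of the unrestricted KL class for a given $d>5$.

**Related works on bandits with function approximation.** Reductions to regression through inverse gap weighting are due to Abe and Long (1999) and Foster and Rakhlin (2020). Our one-round inequality bounds the decision-estimation coefficient of Foster et al. (2021). Known guarantees for large action spaces use linearity (Zhu et al., 2022), convexity (Foster et al., 2021), small eluder dimension (Russo and Van Roy, 2013), or smoothing and zooming (Krishnamurthy et al., 2020). The closest idea is that of Dong et al. (2021), who combine an online model learner with local optimality for deterministic rewards. We obtain near-optimal rates under noise.

**Related works on non-convex optimization in fixed dimension.** Bull (2015) obtains square-root regret for rewards with finitely many polynomial maxima, with constants that depend on the reward. Our bounds are uniform. For exact oracles, Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) improve on gradient descent in low dimension. Two recent preprints (arXiv:2612.39689, arXiv:2612.42959) show that gradient descent is optimal for finding stationary points in constant dimension. Our last lower bound is related in spirit, but concerns noisy values and tracks the size of the model class.

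## 2 Contextual Bandit Optimization under Kurdyka-Lojasiewicz Conditions

In round $t=1,\dots,T$, the learner sees a context $s_t$, which may depend on the past. It chooses $x_t\in\mathbb R^d$ and observes
$$y_t=f(s_t,x_t)+w_t .$$
Given the past, $s_t$ and $x_t$, the noise $w_t$ is centered and $1$-sub-Gaussian.

Fix $\alpha\in(\frac12,1)$ and $C_1,C_2>0$. We assume $C_1^2\le C_2$, which can be arranged by decreasing $C_1$. Let $\mathcal F$ be the set of differentiable $f:\mathbb R^d\to\mathbb R$ with the following properties, where $f^*=\inf f$ and $\mathcal X=\{x:f(x)\le f(0)\}$.

(A1) (KL inequality). $\|\nabla f(x)\|\ge C_1(f(x)-f^*)^\alpha$ for all $x\in\mathcal X$.

(A2) (Smoothness). $f(y)\le f(x)+\nabla f(x)\cdot(y-x)+C_2\|y-x\|^2$ for all $x,y\in\mathcal X$.

(A3) (Boundedness). $f$ takes values in $[0,1]$.

The first two conditions are those of Yu et al. (2023). A loss is *admissible* if $f(s,\cdot)\in\mathcal F$ for every $s$. The regret is
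$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\Big[f(s_t,x_t)-\inf_xf(s_t,x)\Big].$$
With a single context, returning a uniformly chosen $x_t$ gives expected simple regret $\mathrm{Reg}_T/T$.

A *regression oracle with error $H\ge1$* uses past data to produce $[0,1]$-valued predictors $\hat f_t$ such that, for any rule of choosing actions,
$$\mathbb E\sum_{t}\big(\hat f_t(s_t,x_t)-f(s_t,x_t)\big)^2\le H.$$
If $f$ lies in a known class of $N\ge2$ models with values in $[0,1]$, one can take $H=9\log N$ (Proposition 4).

We use the notation
$$\kappa(g)=\frac{C_2}{C_1^2}\,g^{1-2\alpha},\qquad A=d^2\Big(\frac{C_2}{C_1^2}\Big)^{\beta},\qquad M(g)=Ag^{-\theta}=\frac{d^2\kappa(g)^\beta}{g^2}.$$
Note that $\kappa(g)\ge1$ for $g\le1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$.

**Theorem 1.** *Let $d\ge1$ and $\epsilon\in(0,1]$. For any admissible loss and any regression oracle with error $H$, Algorithm 1 satisfies*
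$$\mathrm{Reg}_T\le C\epsilon\,\big(T+M(\epsilon)H\big).$$
*If $T\ge AH$, the choice $M(\epsilon)=T/H$ gives $\mathrm{Reg}_T\le C(AH)^{1/\theta}T^{1-1/\theta}$ and uses $\widetilde O(T^{3/2})$ evaluations of the predictor per round.*

**Theorem 2.** *Let $d\ge1$, $T\ge2$, $N\ge T^{40}$ and $T\ge CA\log N$, and let the noise be i.i.d. standard Gaussian. There are a context sequence and a class of at most $N$ admissible losses on which every algorithm has worst-case regret at least*
$$c\Big(\frac{A\log N}{\log T}\Big)^{1/\theta}T^{1-1/\theta}.$$

A family $\{f_p\}$ with finitely many real parameters is *tame* if $(p,s,x)\mapsto f_p(s,x)$ is definable in an o-minimal expansion of the real field (van den Dries, 1998). Examples include semialgebraic families and neural networks of fixed architecture with ReLU or sigmoid activations.

**Theorem 3.** *Fix $d\ge1$, and let the contexts lie in $[0,1]^k$ for some $k\ge0$. There is an algorithm, depending only on $T,d,k,\alpha,C_1,C_2$, with the following property. For every tame family and every $L$, its worst-case regret over the admissible members that are $L$-Lipschitz in $(s,x)$ is at most $T^{1-1/\theta+o(1)}$. For globally subanalytic families, the factor $T^{o(1)}$ is polylogarithmic. These factors may depend on the family, on $L$ and on the fixed parameters.*

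*Conversely, under Gaussian noise and with $k=0$, some semialgebraic family and some $L$ force regret $\Omega(T^{1-1/\theta})$ and simple regret $\Omega(T^{-1/\theta})$.*

**Theorem 4.** *Let $\eta\in(0,1)$ and fix $d\ge d_0(\alpha,\eta)$. Suppose that $\epsilon$ is sufficiently small and*
$$C\log(1/\epsilon)\le\log N\le\epsilon^{-\eta(2\alpha-1)}.$$
*There is a class of at most $N$ functions in $\mathcal F$ on which, with one context and standard Gaussian noise, expected simple regret $\epsilon$ requires $c\,\epsilon^{-4\alpha}\log N/\log(1/\epsilon)$ samples. Here the constants may depend on $d,\eta,\alpha,C_1,C_2$.*

**Remark 2.1.** *For one objective, Theorem 1 gives the sample complexity $O(A\epsilon^{-\theta}\log N)$, so Theorem 4 is tight up to a logarithm. Theorem 4 and the upper bound of Yu et al. also show that the exponent of the unrestricted class tends to $6\alpha-1$ as $d\to\infty$. Tameness therefore cannot be dropped from Theorem 3.*

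**Remark 2.2.** *The factor $d^2$ is sharp for conditions (A1)–(A3) as stated. We do not claim that it is sharp under two-sided smoothness.*

## 3 Proofs for Contextual Bandit Optimization under Kurdyka-Lojasiewicz Conditions

### 3.1 A Gentle Example: Testing One Point

The learner has one query per context, so it cannot run a search. It instead locates a local minimizer of the predictor and perturbs it. If that point is suboptimal, the perturbation exposes a prediction error.

We first remove the restriction on $y$ in (A2).

**Proposition 1.** *Let $f\in\mathcal F$ and $x\in\mathcal X$, and let $Q(y)$ be the right side of (A2). If $Q(y)<f(0)$, then $f(y)\le Q(y)$.*

*Proof.* By convexity, $Q<f(0)$ on the segment $(x,y]$. We also have $f<f(0)$ just after $x$ on this segment. This follows from continuity if $f(x)<f(0)$, and from $\nabla f(x)\cdot(y-x)<0$ otherwise. At a first point $y'\in(x,y]$ with $f(y')=f(0)$, (A2) would give $f(y')\le Q(y')<f(0)$. So no such point exists, $y\in\mathcal X$, and (A2) applies. □

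For $g\in(0,1]$, define the perturbation radius
$$r(g)=\frac{C_1g^\alpha}{C_2}\,\rho,\qquad \rho=\begin{cases}3\kappa(g)^{\frac{d+4}{d+5}}&d\le4,\\ 1/(4\sqrt{d+2})&d\ge5.\end{cases}$$

**Proposition 2.** *Let $f\in\mathcal F$ and $f^*+2g\le f(z)\le f(0)$. If $y$ is uniform on the ball $B(z,r(g))$, then*
$$\mathbb E\min\{g,(f(z)-f(y))_+\}^2\ge c/M(g).$$

To normalize, put $\gamma=C_1g^\alpha$, $D=\kappa(g)$ and
$$\varphi(u)=\frac{C_2}{\gamma^2}\Big(f\big(z+\gamma u/C_2\big)-f(z)\Big).$$
By (A1), $\|\nabla\varphi\|\ge1$ wherever $-D\le\varphi\le0$. By Proposition 1,
$$\varphi(u+\Delta)\le\varphi(u)+\nabla\varphi(u)\cdot\Delta+\|\Delta\|^2\tag{1}$$
whenever $\varphi(u)\le0$ and the right side is negative. Since $\gamma^2/C_2=g/D$, it suffices to show that, for $U$ uniform on the unit ball,
$$\mathbb E\min\{D,\varphi_-(\rho U)\}^2\ge cD^{2-\beta}/d^2,\qquad \varphi_-=\max\{-\varphi,0\}.\tag{2}$$

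*Proof of (2) for $d\ge5$.* We have $\mathbb EU_1^2=1/(d+2)$ and $\mathbb EU_1^4\le3/(d+2)^2$. The Paley-Zygmund inequality and symmetry give $\mathbb P(U_1\le-2\rho)\ge3/32$. Take the first axis along $\nabla\varphi(0)$. On this event, (1) gives $\varphi(\rho U)\le-\rho^2$. The expectation is therefore at least $3\rho^4/32\ge c/d^2$. □

### 3.2 Tubes and Wells in Low Dimension

For $d\le4$, a much larger perturbation is better. The radius below is the switching threshold in the search of Yu et al. We show that uniform sampling at this one radius suffices for testing.

*Proof of (2) for $d\le4$.* Let $R=D^{(d+4)/(d+5)}$, so that $1\le\sqrt D\le R\le D$. By (1), if $\varphi(u)\le-a<0$, then $\varphi\le-a/2$ on half of the ball $B(u,\sqrt{a/2})$.

Start from $u_0=0$ and set
$$u_{i+1}=u_i-\frac{\nabla\varphi(u_i)}{2\|\nabla\varphi(u_i)\|}.$$
Stop when $\varphi(u_i)<-D$ or $\|u_i\|\ge R$. Each step lowers $\varphi$ by at least $1/4$. Hence the process stops, and $\varphi(u_i)\le-\|u_i\|/2$ throughout. Let
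$$I=\int_{B(0,3R)}\min\{D,\varphi_-\}^2.$$

If the last iterate has $\varphi<-D$, its half-ball gives $I\ge cD^{(d+4)/2}=cR^{(d+5)/2}$.

Otherwise the iterates reach distance $R$ in steps of length $1/2$. We can then select at least $c\sqrt R$ iterates whose norms are at least $R/2$ and differ pairwise by at least $\sqrt R$. Their half-balls of radius $\sqrt{R/8}$ are disjoint, and $\varphi\le-R/8$ on each. Again $I\ge cR^{(d+5)/2}$.

Dividing by the volume of $B(0,3R)$ gives $cR^{(5-d)/2}=cD^{2-\beta}$. □

### 3.3 Proof of Achievability Theorems

The *levels* are the numbers $g=2^i\epsilon\le1$, $i\ge0$. Set
$$\pi_g=\frac14\Big(\frac\epsilon g\Big)^{\theta-1}=\frac{gM(g)}{4\epsilon M(\epsilon)},\qquad \tau=M(\epsilon)^{-1/2}.$$
Then $\sum_g\pi_g\le\frac12$. Since $\theta-2\ge(2\alpha-1)/3$, we also have $\sum_g\pi_gg\le C\epsilon$.

Let $\nu_{g,z}$ be the equal mixture of the point mass at $0$, the uniform law on $B(0,r(g))$, and the uniform law on $B(z,r(g))$.

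**Definition 1 (Stable Point).** *A point $z$ is stable for $\hat f$ if, for every level $g$,*
$$\mathbb P_{y\sim\nu_{g,z}}\big(\hat f(y)<\hat f(z)-\tau\big)\le\tau^2.$$

**Algorithm 1** One round, with $\hat f=\hat f_t(s_t,\cdot)$

1. Initialize $z=0$.
2. For each level $g$, draw $\lceil\tau^{-2}\log((1+1/\tau)/\epsilon)\rceil$ points from $\nu_{g,z}$. If one of them has $\hat f(y)<\hat f(z)-\tau$, set $z=y$ and repeat this step.
3. With probability $\pi_g$, select level $g$ and draw $y\sim\nu_{g,z}$. Accept it with probability $\omega_g(y)=g/(g+\Delta(y))$, where $\Delta(y)=(\hat f(y)-\hat f(z))_+$.
4. Play the accepted point if there is one. Otherwise play $z$.

Step 2 makes no query to $f$ and moves at most $1/\tau$ times. By a union bound, it ends at a stable point with probability at least $1-\epsilon$.

**Proposition 3.** *Let $f\in\mathcal F$, let $\hat f$ be any measurable $[0,1]$-valued function, and let $z$ be stable. The point $x$ played in steps 3 and 4 satisfies*
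$$\mathbb Ef(x)-f^*\le C\epsilon\,\big(1+M(\epsilon)\mathcal E\big),\qquad \mathcal E=\mathbb E(\hat f(x)-f(x))^2.$$

*Proof.* Write $e=\hat f-f$ and $G=f(z)-f^*$. The point $z$ is played with probability at least $1/2$, so $e(z)^2\le2\mathcal E$. Since $\omega_g\Delta\le g$,
$$\mathbb Ef(x)-f^*\le G+|e(z)|+\mathbb E|e(x)|+\sum_g\pi_gg\le G+C\epsilon+\mathcal E/\epsilon .$$
We have $1/\epsilon\le\epsilon M(\epsilon)$, so it remains to bound $G$ when $G\ge3\epsilon$.

Choose the level with $3g\le G<6g$, and let $\sigma(y)=\min\{g,(f(z)-f(y))_+\}$. We claim that
$$\mathbb E_{\nu_{g,z}}\sigma^2\ge c/M(g).\tag{3}$$
There are three cases.

- If $f(z)\le f(0)$, apply Proposition 2 at $z$.
- If $f(0)\le f(z)-g$, the atom at $0$ contributes $g^2/3$.
- Otherwise $f^*+2g\le f(0)<f(z)$. Apply Proposition 2 at $0$.

Let $b(y)=(\hat f(z)-\hat f(y))_+$. Stability gives $\mathbb E_{\nu_{g,z}}b^2\le2\tau^2$. Where $\sigma(y)>0$, we have
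$$\sigma(y)+\Delta(y)\le e(y)-e(z)+b(y).$$
Also $\sigma\le g$ implies $\omega_g\cdot(\sigma+\Delta)\ge\sigma$, and hence $\omega_g\cdot(\sigma+\Delta)^2\ge\sigma^2$. Therefore, for every $y$,
$$\sigma(y)^2\le3\big(\omega_g(y)e(y)^2+e(z)^2+b(y)^2\big).$$
Integrate against $\pi_g\nu_{g,z}$, and use (3) and $\pi_g\le1/4$. This gives
$$\frac{cg}{4\epsilon M(\epsilon)}=\frac{c\pi_g}{M(g)}\le5(\mathcal E+\tau^2).$$
Thus $G\le C\epsilon(M(\epsilon)\mathcal E+1)$. □

*Proof of Theorem 1.* Apply Proposition 3 in each round, conditionally on the past, the context and $z$. Failure of stability adds at most $\epsilon$ per round. The expectations of $\mathcal E$ sum to at most $H$, which gives the regret bound. Step 2 uses $\widetilde O(\tau^{-3})$ evaluations, and $\tau^{-2}\le T$ for the stated choice of $\epsilon$. □

We use the following standard aggregation bound (compare Juditsky et al., 2008). Appendix A gives a proof.

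**Proposition 4.** *Let $\mu$ be a probability distribution on countably many $[0,1]$-valued models. There is a regression oracle whose error is at most $9\log(1/\mu(F))+3T\|F-f\|_\infty^2$ for every model $F$. The norm is taken over the points that can be queried.*

*Proof of the upper bound in Theorem 3.* We use the following parametrization theorem. Let $\{Z_p\subset[0,1]^{n+1}\}$ be a definable family of sets of dimension at most $n$. For every $q$, there is $K_q$ such that each nonempty $Z_p$ is the union of the images of $K_q$ maps $\psi:(0,1)^n\to Z_p$ of class $C^q$, with $\|\partial^a\psi\|_\infty\le a!$ for $|a|\le q$ (Pila and Wilkie, 2006). For globally subanalytic families, $K_q=O(q^n)$ (Binyamini and Novikov, 2019, Theorem 2).

Run Algorithm 1 with $M(\epsilon)=T$. Since $r(g)\le3/C_1$, all its actions lie in $[-T,T]^d$ for large $T$. Identify $[0,1]^k\times[-T,T]^d$ with $[0,1]^n$, where $n=k+d$. The rescaled graphs of the losses form a definable family, with $T$ as one more parameter.

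Let $\delta=T^{-2}$. Consider any finite list of polynomial maps $[-1,1]^n\to\mathbb R^{n+1}$ with rational coefficients, and let $Z$ be the union of their images. The list defines the model
$$F(w)=\min\{y:(w',y)\in Z,\ \|w-w'\|_\infty\le\delta\},$$
clipped to $[0,1]$, with value $1$ if the set is empty. Encode the lists by a prefix-free binary code, and give a list of code length $m$ prior mass at least $2^{-m}$. This prior does not depend on the family.

Now fix $f$ and parametrize its graph. Cut the domain of each chart into $\ell^n$ cubes. On each cube, the Taylor polynomial of degree $q-1$ at the center has error at most $(n/\ell)^q$. After rescaling the cube to $[-1,1]^n$, its coefficients lie in $[-1,1]$. Round them to precision $\delta/(2q^n)$.

If $(n/\ell)^q\le\delta/2$, the resulting $Z$ is within Hausdorff distance $\delta$ of the graph in the sup norm. The rescaled $f$ is $O(LT)$-Lipschitz, so $\|F-f\|_\infty=O(1/T)$. Proposition 4 gives
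$$H=O\big(K_q\,\ell^nq^n\log(qT)\big).$$

For fixed $q$, take $\ell=\lceil n(2/\delta)^{1/q}\rceil$. Then $H=O(T^{2n/q}\log T)$. The algorithm does not depend on $q$, so $H=T^{o(1)}$. In the subanalytic case, take $\ell=2n$ and $q=\lceil\log_2(2/\delta)\rceil$, which makes $H$ polylogarithmic. Theorem 1 then bounds the regret by $CT\epsilon(1+H)$, with $\epsilon=(A/T)^{1/\theta}$. □

## 4 Lower Bounds for Optimization Under KL Conditions

Both constructions use the following change of units.

**Proposition 5.** *Let $\epsilon\le\frac12$ and $1\le D\le\kappa(\epsilon)/192$. Let $\varphi:\mathbb R^d\to[-4D,4D]$ be $C^1$, with $\varphi(0)\le0$ and infimum $\varphi^*$. Suppose that*

*(i) $\varphi(u+\Delta)\le\varphi(u)+\nabla\varphi(u)\cdot\Delta+3\|\Delta\|^2$ for all $u,\Delta$;*

*(ii) $\|\nabla\varphi\|\ge\frac14\min\{1,\sqrt{\varphi-\varphi^*}\}$ on $\{\varphi\le\varphi(0)\}$.*

*Put $a=\epsilon/(4D)$ and $\lambda=\sqrt{3a/C_2}$. Then $f(x)=\frac12+a\varphi(x/\lambda)$ belongs to $\mathcal F$.*

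*Proof.* Conditions (A2) and (A3) are immediate. On $\mathcal X$ we have $\varphi-\varphi^*\le4D$, so the minimum in (ii) is at least
$$\Big(\frac{\varphi-\varphi^*}{4D}\Big)^\alpha=\Big(\frac{f-f^*}{\epsilon}\Big)^\alpha.$$
The bound on $D$ gives $a/(4\lambda)\ge C_1\epsilon^\alpha$, which proves (A1). □

### 4.1 Independent Contexts

We adapt the clipped valley of Yu et al. (2023, Section 4), adding a dimension-explicit moment bound and a reduction to few instances.

Let $D$ be large. Put $R=D^{(d+4)/(d+5)}$ for $d\le5$, and $R=D$ for $d\ge6$. For a unit vector $v$ and $\ell\in[R,2R]$, write $t=u\cdot v$ and $u_\perp=u-tv$, and define
$$h(u)=-t-D\,b\Big(1+\frac{t-\ell}{\sqrt D}\Big)+(t-\ell)_+^2+\|u_\perp\|^2 .$$
Here $b(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.

Then $h(0)=0$, $h^*=-(\ell+D+\frac14)\in[-4D,-D]$, and $h$ satisfies (i). For $t\le\ell$, we have $\partial_th\le-1$. For $t\ge\ell$, we have $\|\nabla h\|=2\sqrt{h-h^*}$.

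Let $V=D^{2-\beta}/d^2$ and $\zeta=\sqrt V$. Define $\chi(y)=y$ for $y\le0$, $\chi(y)=y-y^2/(4\zeta)$ on $[0,2\zeta]$, and $\chi(y)=\zeta$ afterwards. This function is concave with slope in $[0,1]$. Hence $\varphi=\chi\circ h$ satisfies (i) and (ii), and
$$0\le\zeta-\varphi\le\zeta+h_- .\tag{4}$$

**Proposition 6.** *For $D$ larger than a universal constant, there are $K=\lceil(dD)^6\rceil$ functions $h^1,\dots,h^K$ of this form such that*
$$\frac1K\sum_ih^i_-(u)^2\le CV\quad\text{for all }u.$$

The proof is in Appendix B.

*Proof of Theorem 2.* Use $n=\lfloor\log N/(40\log T)\rfloor$ contexts, each for $m=\lfloor T/n\rfloor$ consecutive rounds. Ignore the remaining rounds.

Choose $\epsilon$ by $M(\epsilon)=C_*m$, where $C_*$ is a large constant, and set $D=\kappa(\epsilon)/192$. The assumption on $T$ makes $\epsilon$ small and $D$ large. Since $\beta\ge1/3$, we have $dD\le(C_*T)^3$, and so $K\le T^{40}$. Give each context an independent uniform instance from Proposition 6, clipped and rescaled as above. There are at most $K^n\le N$ losses.

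Fix one context and the instances of all the others. Let $P_i$ be the law of the interaction when this context has instance $i$. Let $P_0$ be the law when its loss is the constant $\frac12+a\zeta$. By (4), Proposition 6 and the chain rule for relative entropy,
$$\frac1K\sum_iD_{\mathrm{KL}}(P_0\|P_i)\le Cma^2V\le\frac{Cm}{M(\epsilon)}=\frac C{C_*}.$$
For large $C_*$, Pinsker's inequality makes the average total variation distance at most $1/4$.

For any $u$, the fraction of $i$ with $h^i(u)\le-D/2$ is at most $4CV/D^2\le1/4$. So in each round of this context, the true instance has $h^i(x_t/\lambda)>-D/2$ with probability at least $1/2$. On that event, the gap is at least $aD/2=\epsilon/8$.

Summing over rounds gives regret at least $nm\epsilon/16\ge T\epsilon/32$. Finally,
$$\epsilon^\theta=\frac{A}{C_*m}\ge\frac{cA\log N}{T\log T}.\qquad\square$$

*Proof of the lower bound in Theorem 3.* Take $n=1$ and $m=T$ above. Every query, including the last, has expected gap at least $\epsilon/16$. The instances are semialgebraic in $x$ and the parameters $(a,\lambda,D,\zeta,\ell,v)$. On $\{h\le2\zeta\}$ we have $\|\nabla h\|\le C\sqrt D$, so they are $C\sqrt{C_2}$-Lipschitz. □

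### 4.2 A Single Objective

Without contexts, the independent instances must lie one after another inside the same function. We build it as a smoothed minimum of convex pieces. Each piece is a narrow valley that opens into a wide basin, where the next valley starts in a hidden direction. Constants in this subsection and in Appendix C may depend on $d,\eta,\alpha,C_1,C_2$.

**Sizes.** Choose positive integers $p,q$ with $pq/((p+2)(q+2))>\eta$. For a large integer $B$, put
$$r_k=B^{(p+2)(k+1)},\qquad D=r_{q+1}.$$
Note that $r_{k+1}\le r_k^{3/2}$ for $k\ge1$.

A piece of level $k$ has length $Br_k$. A $1$-block is one piece of level $1$. A $k$-block consists of one piece of level $k$, called its *head*, followed by $B^p$ blocks of level $k-1$.

For $n\le B^{pq}$, take the first $n$ pieces of a string of $B^p$ blocks of level $q$. Append a last piece of length $D$. Denote the lengths by $\ell_1,\dots,\ell_{n+1}$.

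**Directions.** Fix a maximal $1/B$-separated set of unit vectors within angle $1/10$ of the first axis. Draw $v_1,\dots,v_{n+1}$ independently and uniformly from it. For every vector $e$ and every $\omega\ge0$,
$$\mathbb P(\|v_j-e\|\le\omega)\le C(\omega+1/B)^{d-1}.\tag{5}$$

**Functions.** Write $\langle y\rangle=\sqrt{1+\|y\|^2}$. Start with $z_0=0$, $b_0=0$ and $h_0\equiv0$. For $j\ge1$, set
$$z_j=z_{j-1}+\ell_jv_j,\qquad b_j=b_{j-1}-\langle\ell_j\rangle-10,$$
$$\mathcal K_j=\mathrm{conv}\big(\{z_{j-1}\}\cup\{u:\|u-z_j\|\le\ell_j/B\}\big),$$
$$h_j(u)=b_j+\langle u-z_j\rangle+\mathrm{dist}(u,\mathcal K_j)^2.$$
With independent $\xi_i$ uniform on $[0,1]$, define
$$\Phi_j(u)=\mathbb E_\xi\min_{0\le i\le j}\big(h_i(u)+\xi_i\big).$$

**Proposition 7.** *For large $B$, the following hold for every choice of directions.*

*(a) $\Phi_{n+1}$ is $C^1$, takes values in $[-2D,1]$, is negative at $0$, and satisfies (i) and (ii) of Proposition 5.*

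*(b) $\Phi_j\ge\Phi_{n+1}^*+D$ for $j\le n$.*

*(c) Let $t=\|u-z_{j-1}\|$. Then $|\Phi_j(u)-\Phi_{j-1}(u)|\le C\min\{(1+t)^{3/2},D\}$. If this difference is nonzero and $t\ge1$, then*
$$\big\|v_j-(u-z_{j-1})/t\big\|\le C(t^{-1/4}+1/B).$$

The proof is in Appendix C. For $d\ge13$ and $B^{d-1}\ge D^2$, part (c) and (5) give
$$\mathbb E_{v_j}\big(\Phi_j(u)-\Phi_{j-1}(u)\big)^2\le C\quad\text{for every }u.\tag{6}$$

*Proof of Theorem 4.* Take the largest $B$ with $D\le\kappa(\epsilon)/192$, and rescale $\Phi_{n+1}$ by Proposition 5. Then $a^{-2}=\Theta(\epsilon^{-4\alpha})$, and $1/\epsilon$ is of the order of a power of $B$ that does not depend on $d$.

The class has at most $(CB^{d-1})^{n+1}$ members. We can therefore choose $n=\Theta(\log N/\log(1/\epsilon))$ with $1\le n\le B^{pq}$. Extend the algorithm arbitrarily beyond its horizon, and write its queries in normalized coordinates.

*A simulation in stages.* In stage $j\le n$, we answer queries using $\Phi_j$ in place of $\Phi_{n+1}$. A query $u$ ends the stage if either of the following holds:

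- $\|u-z_j\|\le B^4$;
- the sum of $a^2(\Phi_j-\Phi_{j-1})^2$ over the queries of this stage, including $u$, exceeds $1/100$.

That query is passed, unanswered, to the next stage. The direction $v_j$ is thus independent of the history at the start of stage $j$.

*Most stages are long.* Condition on that history and on $v_1,\dots,v_{j-1}$, and put $m=\lfloor ca^{-2}\rfloor$. If the answers came from $\Phi_{j-1}$, the next $m$ queries would be independent of $v_j$. We have $\ell_j\ge B^5$. By (5), (6) and Markov's inequality, one of these queries would end the stage with probability at most
$$Cma^2+CmB^{1-d}\le1/10,$$
for small $c$ and large $d_0$.

For each $v_j$, the experiments with answers from $\Phi_{j-1}$ and from $\Phi_j$, stopped at the end of the stage or after $m$ answers, have relative entropy at most $1/200$. Their total variation distance is at most $1/20$. Hence stage $j$ answers fewer than $m$ queries with probability at most $1/5$.

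By Markov's inequality, with probability at least $3/5$, at most $n/2$ stages are short. On that event, the first $\lfloor nm/2\rfloor$ queries are all answered in stages $1,\dots,n$.

*The simulation is faithful.* Consider a query $u$ answered in stage $j$. At that moment, the directions after $v_j$ are independent of the history, and $\|u-z_j\|>B^4$. For $i\ge j+2$, (5) gives
$$\mathbb P(\|u-z_{i-1}\|\le B^4)\le CB^{1-d}.$$
For any $i>j$ with $\|u-z_{i-1}\|>B^4$, part (c) and (5) show that $\Phi_i(u)\ne\Phi_{i-1}(u)$ has conditional probability at most $CB^{1-d}$. Hence $\Phi_{n+1}(u)\ne\Phi_j(u)$ has probability at most $CnB^{1-d}$.

A union bound over $nm/2$ queries gives a total of at most $1/10$ for large $d_0$. Couple the real and simulated experiments by using the same noise and internal randomness. They agree until the first discrepancy.

By part (b), for $T\le nm/2$, the $T$-th query therefore has gap at least $aD=\epsilon/4$ with probability at least $1/2$. Replacing $\epsilon$ by $9\epsilon$ completes the proof. □

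## References

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

arXiv:2612.39689. Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint.

arXiv:2612.42959. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint.

Binyamini, G. and Novikov, D. (2019). Complex cellular structures. *Annals of Mathematics*, 190.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *COLT*.

Bull, A. D. (2015). Adaptive-treed bandits. *Bernoulli*, 21(4).

Dong, K., Yang, J., and Ma, T. (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.

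Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*.

Juditsky, A., Rigollet, P., and Tsybakov, A. B. (2008). Learning by mirror averaging. *Annals of Statistics*, 36(5).

Krishnamurthy, A., Langford, J., Slivkins, A., and Zhang, C. (2020). Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 21.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48.

Pila, J. and Wilkie, A. J. (2006). The rational points of a definable set. *Duke Mathematical Journal*, 133.

Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

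Yu, Q., Wang, Y., Huang, B., Lei, Q., and Lee, J. D. (2023). Optimal sample complexity bounds for non-convex optimization under Kurdyka-Lojasiewicz condition. *AISTATS*.

Zhu, Y., Foster, D. J., Langford, J., and Mineiro, P. (2022). Contextual bandits with large action spaces: Made practical. *ICML*.

## A Proof of Proposition 4

Let $\mu_t(F)\propto\mu(F)\exp\big(-\frac14\sum_{i<t}(F(s_i,x_i)-y_i)^2\big)$, and let $\hat f_t$ be the mean of $F$ under $\mu_t$. Write $e_t(F)=(F-f)(s_t,x_t)$ and
$$W_t=\sum_F\mu(F)\exp\Big(-\frac14\sum_{i\le t}\big(e_i(F)^2-2e_i(F)w_i\big)\Big).$$
Given the past, $s_t$ and $x_t$, sub-Gaussianity and $|e_t|\le1$ give
$$\mathbb E\frac{W_t}{W_{t-1}}\le\sum_F\mu_t(F)\,e^{-e_t(F)^2/8}\le1-\frac19\sum_F\mu_t(F)\,e_t(F)^2.$$
By Jensen's inequality,
$$\mathbb E\log W_T\le-\frac19\,\mathbb E\sum_t(\hat f_t-f)^2(s_t,x_t).$$
Keeping one term of $W_T$ gives $\mathbb E\log W_T\ge\log\mu(F)-T\|F-f\|_\infty^2/4$. Combining the two bounds proves the claim. □

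## B Proof of Proposition 6

Let $v$ be uniform on the sphere, and let $\ell$ be independent and uniform on $[R,2R]$. If $h(u)<0$, then $0<t<\ell+3\sqrt D$ and $\|u_\perp\|<2\sqrt D$. In particular $\|u\|\le7R$. We first show that $\mathbb Eh_-(u)^2\le CV$.

**The case $d\le5$.** Put $r=\|u\|\in(0,7R]$. Then
$$h_-(u)\le r\,\mathbf 1\{\|u_\perp\|^2\le r\}+D\,\mathbf 1\{|t-\ell|\le3\sqrt D,\ \|u_\perp\|\le2\sqrt D\}.$$
The first event has probability at most $Cr^{-(d-1)/2}$. The second requires $r\ge R/2$, and has probability at most $C(\sqrt D/R)^{d-1}\cdot\sqrt D/R$. Therefore
$$\mathbb Eh_-(u)^2\le Cr^{(5-d)/2}+CD^{2+d/2}R^{-d}\le CR^{(5-d)/2}\le CV.$$

**The case $d\ge6$.** The term containing $b$ vanishes unless $t\ge D/2$. Hence $h_-\le(3t-\|u_\perp\|^2)_+$. Let $Y$ be the cosine of the angle between $u$ and $v$. Maximizing over $\|u\|$ gives
$$h_-\le\frac{9Y^2}{4(1-Y^2)}.$$
The variable $Y^2/(1-Y^2)$ is a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom. Its second moment is $3/((d-3)(d-5))\le C/d^2=CV$.

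**Passing to a finite family.** Each $h_-^2$ is supported in $B(0,7D)$, is bounded by $16D^2$, and is $CD^2$-Lipschitz. Since $V\ge d^{-2}$, this ball has a $V/D^2$-net of size at most $(CdD)^{3d}$.

Draw $K$ independent instances. At one net point, Hoeffding's inequality shows that their average exceeds its mean by $V$ with probability at most $\exp(-cK/(dD)^4)$. For large $D$, the union bound over the net is less than one. Lipschitz continuity extends the estimate to all $u$. □

## C Proof of Proposition 7

The drop $b_{j-1}-b_j$ lies between $\ell_j$ and $2\ell_j$. By induction, a $k$-block has total drop at most $4Br_k$. After its head, both the drop and the path length are at most $4r_k/B\le r_k/2$. Likewise $b_n\ge-D/2$ and $b_{n+1}\ge-2D$.

Fix $j\ge1$, and let $t=\|u-z_{j-1}\|$. Since $z_{j-1}\in\mathcal K_j$ and $\langle\cdot\rangle$ is $1$-Lipschitz,
$$b_{j-1}-10-t+\mathrm{dist}(u,\mathcal K_j)^2\le h_j(u)\le b_{j-1}-10+t+t^2.\tag{7}$$

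**The earlier pieces grow slowly.** We claim that
$$\min_{i<j}h_i(u)\le b_{j-1}+C(1+t)^{3/2}.\tag{8}$$
This is clear for $j=1$. Otherwise, let $k_0$ be the level of piece $j-1$. If $t\le r_{k_0}$, then $h_{j-1}(u)\le b_{j-1}+1+t$.

For larger $t$, take the least $k\in(k_0,q]$ with $t\le r_k/2$. Let $i$ be the head of the $k$-block containing piece $j-1$. Then $\|u-z_i\|\le r_k$, so $u\in\mathcal K_i$ and $h_i(u)\le b_{j-1}+2r_k$. Also $t>r_{k-1}/2$, so $r_k\le(2t)^{3/2}$.

If no such $k$ exists, then $t>r_q/2$ and $h_0(u)\le b_{j-1}+D\le b_{j-1}+(2t)^{3/2}$. This proves (8).

**Part (c).** We have
$$0\le\Phi_{j-1}-\Phi_j\le\big(\min_{i<j}h_i+1-h_j\big)_+,$$
and all the $\Phi_i$ take values in $[-2D,1]$. The size bound follows from (7) and (8).

If the difference is nonzero and $t\ge1$, the same inequalities give $\mathrm{dist}(u,\mathcal K_j)\le Ct^{3/4}$. The set $\mathcal K_j$ lies in the cone with apex $z_{j-1}$, axis $v_j$ and half-angle $\arcsin(1/B)$. This yields the bound on the direction. The argument applies whenever $t\ge1$ and $h_j(u)\le\min_{i<j}h_i(u)+1$.

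**Part (b).** For $j\le n$ we have $\Phi_j\ge b_n$. The minimum of $\Phi_{n+1}$ is attained at $z_{n+1}$ and equals $b_{n+1}+3/2\le b_n-D$.

**Part (a).** The map $y\mapsto\mathbb E\min_i(y_i+\xi_i)$ is concave and $C^1$. Its partial derivatives are the probabilities that each index attains the minimum. Each $h_i$ is convex and $C^1$, with a $3$-Lipschitz gradient. Hence $\Phi=\Phi_{n+1}$ is $C^1$ and satisfies (i).

Call $i$ *active* at $u$ if $h_i(u)\le\min_kh_k(u)+1$. Then $\nabla\Phi(u)$ is a convex combination of the active gradients. Suppose that $\Phi(u)\le\Phi(0)$. Since $\Phi(0)\le-9$, the index $0$ is not active. By (7), no index smaller than $j$ is active within distance $2$ of $z_{j-1}$.

The convex function $\mathrm{dist}(\cdot,\mathcal K_i)^2$ is minimized at $z_i$, so
$$\nabla h_i(u)\cdot\frac{u-z_i}{\|u-z_i\|}\ge\frac{\|u-z_i\|}{\langle u-z_i\rangle}.\tag{9}$$

Suppose first that only $j$ is active. If $\|u-z_j\|\ge1$, then (9) gives $\|\nabla\Phi\|\ge1/2$. Otherwise $j=n+1$, and
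$$\Phi(u)-\Phi^*\le\|u-z_j\|^2/2\le\|\nabla\Phi(u)\|^2 .$$
In both cases (ii) holds.

Suppose next that several indices are active, and let $j$ be the largest. Then $t>2$. Put $e=(u-z_{j-1})/t$. We show that $\nabla h_i(u)\cdot e\ge1/4$ for every active $i$.

- For $i=j-1$, this follows from (9).
- For $i=j$, take an active $k<j$. Since $b_k-b_{j-1}\ge\|z_k-z_{j-1}\|$, we have $h_k(u)\ge b_{j-1}+t$. Hence $h_j(u)-h_j(z_{j-1})\ge t+9$, and convexity gives $\nabla h_j(u)\cdot e\ge1$.
- For $i<j-1$, we have $h_i(u)\ge b_{j-1}+\ell_{j-1}$. By (8), $t\ge c\,\ell_{j-1}^{2/3}$. For large $B$, the direction bound from part (c) puts $e$ within angle $1/5$ of the first axis. The vector $u-z_i$ is a positive combination of $e,v_{i+1},\dots,v_{j-1}$, so it lies within the same angle and has norm at least $1$. Since $(u-z_i)\cdot v_i>0$, the projection of $u$ onto $\mathcal K_i$ equals its projection onto the ball of radius $\ell_i/B$ about $z_i$. Thus $\nabla h_i(u)$ points along $u-z_i$ and has norm at least $1/2$. Its inner product with $e$ is at least $\frac12\cos\frac25>\frac14$.

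Therefore $\|\nabla\Phi(u)\|\ge1/4$, which proves (ii). □
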